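# Solving $p$-Cone Lift-and-Project Relaxations: A Fast Algorithm for $p=2$ and Conditional Hardness for Every Other $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen relax a 0-1 program by multiplying its linear constraints with a $p$-norm ball that contains the unit cube. The case $p=\infty$ gives the Lovász–Schrijver relaxation, and they hoped that $p=2$ would be much cheaper to solve. We study one round of their procedure, with all $n$ variables lifted and symmetry imposed, for a program with $m$ inequalities including the bounds. For $p=2$ we solve the relaxation, to additive error $\varepsilon$ in the normalized constraints and objective, in $O(m^{\omega+1/2}\log^3(m/\varepsilon))$ real arithmetic operations, where $\omega$ is a matrix multiplication exponent. When $m=O(n)$, this lowers the exponent of $n$ from the general-purpose 4.744 to 2.872. For every fixed $p\neq2$, we show that instances with $m=O(n)$ encode arbitrary sparse linear systems with nearly $n^2$ unknowns. For $p=1$ and $p=\infty$ they also encode bounded sparse linear programs. Hence no $p\ne2$ admits a high-accuracy algorithm with exponent below 4, unless sparse linear systems can be solved in subquadratic time. If the ball may be enlarged by a fixed factor $1+\eta$, however, every fixed $p$, including $p=\infty$, can be handled with exponent at most 3.372 when $m=O(n)$.

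**Keywords:** Integer programming, lift-and-project, second-order cone programming, interior-point methods, fine-grained complexity

## 1 Introduction

Lift-and-project methods strengthen the linear programming (LP) relaxation of

$$
\min\{c^Tx \;:\; a_i^Tx\le b_i\ \ (i=1,\dots,m),\quad x\in\{0,1\}^n\} \tag{1}
$$

by multiplying constraints and replacing each product $x_jx_k$ with a new variable (Sherali and Adams, 1990; Lovász and Schrijver, 1991; Balas et al., 1993). Their main drawback is cost. One round of the Lovász–Schrijver procedure creates about $n^2/2$ unknowns, so a dense Newton system for it has order $n^4$ entries.

Burer and Chen (2009) proposed a way to reduce this cost. They multiply each constraint by a single $p$-norm inequality that is valid for all 0-1 points. Larger $p$ gives a tighter relaxation, and $p=\infty$ recovers that of Lovász and Schrijver. For $p=2$, the standard bound on the number of interior-point iterations is proportional to $\sqrt m$ instead of $\sqrt{mn}$. They hypothesized that $p=2$ might therefore be fast enough to compensate for its weaker bound. In their experiments, however, an interior-point solver handled $p=\infty$ more quickly. Iteration counts cannot decide the matter, because every $p$ has the same unknowns and the cost of one iteration is left out.

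This paper studies the total cost, and finds that their hypothesis is correct asymptotically when $m=O(n)$, subject to the difficulty of sparse linear systems. All results concern one round, with every variable lifted and symmetry imposed, which is the version they tested.

For $p=2$ we give a high-accuracy algorithm that uses $m^{\omega+1/2}$ arithmetic operations, up to logarithms (Theorem 2.2.1). When $m=O(n)$, this is the cost of a classical interior-point method on the LP relaxation of (1) itself. For dense data it is less than the cost of writing down the lifted constraint matrix.

For every fixed $p\ne2$, we embed an arbitrary linear system with $N$ nonzero coefficients in a relaxation with only about $\sqrt N$ original variables and constraints (Theorem 2.2.3). For $p=1$ and $p=\infty$ we embed bounded linear programs in the same way. Thus an exponent below 4 for any $p\neq2$ would give a subquadratic algorithm for sparse linear systems, and none is known.

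This hardness depends on the exact shape of the ball. If its radius may grow by a factor $1+\eta$, then every fixed $p$ can be handled at $n^{|1/2-1/p|}/\eta$ times the cost of $p=2$, up to logarithms (Theorem 2.2.2). In this form the Euclidean ball yields a faster method for approximating the Lovász–Schrijver relaxation.

Section 2 defines the relaxation, states the results, and compares them with earlier work. Section 3 develops the algorithm. Section 4 proves the hardness theorem through three successive reductions, and Section 5 discusses what remains open.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $e$ for an all-ones vector, and $e_j$ for a coordinate vector. The space of symmetric matrices with rows and columns indexed by $0,\dots,n$ is $\mathcal S$, and $\mathcal S_0$ is the subspace with zero diagonal. The trace inner product is $A\bullet B$, and $\operatorname{sym}(A)=(A+A^T)/2$. We put $1/\infty=0$.

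The constant $\omega\in(2,3]$ is any number such that matrices of order $k$ can be multiplied, and hence inverted (Bunch and Hopcroft, 1974), in $O(k^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). An *operation* is an exact arithmetic operation, comparison, or square root on real numbers. When $p\notin\{1,2,\infty\}$, fixed real powers also count as operations. Implied constants may depend on $p$ and $\omega$.

## 2 Relaxation, Results, and Comparisons

### 2.1 The relaxation

We assume that the $2n$ bounds $0\le x_j\le1$ are among the inequalities of (1), so $m\ge2n$. Substitute $y=2x-e$ and write the $i$-th inequality as $\alpha_i^T(1,y)\ge0$, scaled so that $\|\alpha_i\|_2\le1$. Every $y\in\{-1,1\}^n$ lies in the ball

$$B_p:=\{z\in\mathbb R^n:\|z\|_p\le n^{1/p}\}.$$

Multiply this condition by each inequality and replace $(1,y)(1,y)^T$ with $Y$. The result is

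$$
\begin{aligned}
v_p:=\min\quad & C\bullet Y\\
\text{s.t.}\quad & Y\in\mathcal S,\qquad \operatorname{diag}(Y)=e,\\
& \|z_i\|_p\le n^{1/p}t_i,\quad\text{where }(t_i,z_i):=Y\alpha_i,\qquad i\in[m].
\end{aligned} \tag{2}
$$

Up to an affine change of variables, this is the relaxation of Burer and Chen with $\mathcal J=[n]$ and $X=X^T$. We allow any $C\in\mathcal S$ with $\|C\|_F\le1$, which covers quadratic as well as linear objectives. If (2) is infeasible, then $v_p=+\infty$.

The feasible set is bounded. Write $Y=\begin{pmatrix}1&y^T\\y&Z\end{pmatrix}$. The bounds give $\|y\pm Ze_j\|_p\le n^{1/p}(1\pm y_j)$, so $|y_j|\le1$ and $Ze_j\in B_p$. In particular $\|Ze_j\|_2\le n$, and

$$\|Y-I\|_F^2\le n^3+2n\le m^3. \tag{3}$$

Let $0<\varepsilon\le1/2$ and $0\le\eta\le1$. A matrix $Y\in\mathcal S$ with unit diagonal is *$(\varepsilon,\eta)$-feasible* if

$$\|z_i\|_p\le(1+\eta)\,n^{1/p}(t_i+\varepsilon)\qquad\forall\ i\in[m].$$

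To *solve (2) with tolerances $(\varepsilon,\eta)$* means to return such a matrix with $C\bullet Y\le v_p+\varepsilon$, or to report correctly that (2) is infeasible. In the first case, $C\bullet Y-\varepsilon$ is a valid lower bound for the 0-1 program.

The tolerance $\eta$ affects only the multiplier. For every $\eta$, the original inequalities hold to within $\varepsilon$. For $p=\infty$, a positive $\eta$ replaces the Lovász–Schrijver multipliers $x_j$ and $1-x_j$ with $x_j+\eta/2$ and $1-x_j+\eta/2$.

### 2.2 Main results

**Theorem 2.2.1.** *For $p=2$, a deterministic algorithm solves (2) with tolerances $(\varepsilon,0)$ in $O(m^{\omega+1/2}\log^3(m/\varepsilon))$ operations.*

**Theorem 2.2.2.** *Fix $p\in[1,\infty]$. For $\eta>0$, a deterministic algorithm solves (2) with tolerances $(\varepsilon,\eta)$ in*

$$O\!\left(m^{\omega+1/2}\,n^{|1/2-1/p|}\,\eta^{-1}\log^3\frac{m}{\varepsilon\eta}\right)$$

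*operations.*

To state the hardness result we need a reference problem. A *sparse system of size $(N,L)$* is an integer system $Au=f$ with at most $N\ge2$ nonzero entries in $(A,f)$, each less than $2^L$ in absolute value, where $L\ge\log_2N$ is an integer. We assume that $A$ has no zero row or column. The system is *solvable* if it has a solution with $\|u\|_\infty\le1$. Given a solvable system, consider two tasks.

- **EQ:** find $u$ with $\|Au-f\|_\infty\le2^{-L}$.
- **LP:** find such a $u$ that also satisfies $\|u\|_\infty\le1+2^{-L}$.

After scaling, EQ is the task of solving a consistent linear system with a known bound on a solution. After adding slack variables, LP is the feasibility task for a general linear program with bounded variables.

**Theorem 2.2.3.** *Fix $p\in[1,\infty]$ with $p\neq2$. From a sparse system of size $(N,L)$ one can construct, in $NL^{O(1)}$ operations, a tolerance $\varepsilon=2^{-O(L)}$ and an instance of (2) with*

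$$n=O\big(\sqrt{NL}\,\log(NL)\big),\qquad m=O(n),$$

*whose coefficients are rationals of $O(L)$ bits, such that the following hold.*

*(a) If the system is solvable, then (2) is feasible.*

*(b) From any $(\varepsilon,0)$-feasible matrix one obtains, in $O(n^2)$ operations, a vector $u$ with $\|Au-f\|_\infty\le2^{-L}$. If $p\in\{1,\infty\}$, then also $\|u\|_\infty\le1+2^{-L}$.*

Since these instances have $m\le\sqrt N\,L^{O(1)}$, we obtain the following consequence.

**Corollary 2.2.1.** *Fix $p\ne2$ and $\gamma\ge2$. Suppose that instances of (2) with $m=O(n)$ can be solved with tolerances $(\varepsilon,0)$ in $n^\gamma\log^{O(1)}(n/\varepsilon)$ operations. Then EQ can be solved in $N^{\gamma/2}L^{O(1)}$ operations. If $p\in\{1,\infty\}$, so can LP.*

For example, extending Theorem 2.2.1 to the Lovász–Schrijver relaxation would solve general sparse linear programs in $N^{1.44}L^{O(1)}$ operations.

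### 2.3 Comparison with existing approaches

#### 2.3.1 General-purpose methods

Suppose that $m=O(n)$. Then (2) has order $n^2$ unknowns and scalar constraint coordinates. The fast interior-point methods of Cohen et al. (2021) for linear programs and Lee et al. (2019) for products of small convex sets invert matrices of this order, which costs $n^{2\omega}$. We know of no earlier bound below $n^4$, with polylogarithmic dependence on $1/\varepsilon$, for any $p$. The table summarizes the situation, omitting logarithms.

| Relaxation, $m=O(n)$ | This paper |
|---|---|
| $p=2$, $\eta=0$ | $n^{2.872}$ operations |
| any fixed $p$, $\eta>0$ | $n^{2.872+\lvert 1/2-1/p\rvert}/\eta$ operations |
| $1<p<\infty$, $p\ne2$, $\eta=0$ | at least as hard as EQ with $N\approx n^2$ |
| $p\in\{1,\infty\}$, $\eta=0$ | at least as hard as LP with $N\approx n^2$ |

First-order methods have polynomial dependence on $1/\varepsilon$ and may be preferable at low accuracy. Burer and Vandenbussche (2006) exploit the structure of the Lovász–Schrijver relaxations computationally, through an augmented Lagrangian decomposition.

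#### 2.3.2 Sources of the algorithm

We follow the path of the logarithmic barrier (Fiacco and McCormick, 1968) in short steps, as in Renegar (1988). The idea of recentering with an accelerated gradient method under a fixed preconditioner comes from Bubeck et al. (2018), who obtained the factor $n^{|1/2-1/p|}$ for $\ell_p$ regression. Adil et al. (2024) need fewer linear solves for that problem. Both works use a separate weight for each coordinate, which in (2) would destroy the structure that makes a solve cheap.

Our linear algebra combines three known devices: the alternating-direction expansion of an inverse Lyapunov operator (Wachspress, 1988), low-rank corrections to such operators (Damm, 2008; Hao and Simoncini, 2021), and entrywise products for rank-one constraints (Benson et al., 2000). Our contribution is to show that they apply to (2), for every $p$ once the ball is rounded, with guarantees that do not depend on the conditioning of the constraints.

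#### 2.3.3 Hardness of structured problems

In exact arithmetic, conjugate gradients solve EQ in $O(N^2)$ operations. No subquadratic method is known, and the known bit complexity is larger (Peng and Vempala, 2021). Bafna and Vyas (2021) give conditional evidence that quadratic time is needed.

Reductions from general linear systems or programs to structured ones appear in Itai (1978), Kyng and Zhang (2017), Průša and Werner (2019), and Ding et al. (2022). Our first reduction is standard in that literature. Those works roughly preserve the number of variables, whereas we must reduce it to about its square root.

## 3 Linear Algebra, Path Following, and Running Time

A Euclidean ball has the same curvature in every direction. As a result, each cone in (2) contributes to the Newton system one scalar weight and a few rank-one terms. We first solve systems of this form, and then show that they suffice for any multiplier whose curvature is bounded above and below.

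### 3.1 A Lyapunov operator with $O(m)$ corrections

**Proposition 3.1.1.** *Let $H\in\mathcal S$ satisfy $\beta I\preceq H\preceq\chi\beta I$, with known $\beta>0$ and $\chi\ge2$. Let $\mathcal T\Delta:=(u_k^T\Delta v_k)_{k=1}^{3m}$ for given vectors $u_k,v_k$, and let $\Gamma$ be a symmetric matrix. Suppose that*

$$Q(\Delta):=\operatorname{tr}(\Delta H\Delta)+(\mathcal T\Delta)^T\Gamma(\mathcal T\Delta)$$

*is positive definite on $\mathcal S_0$. Then there is a quadratic form $Q'$ with $0\le Q'(\Delta)\le\beta\|\Delta\|_F^2$ such that, for any $W\in\mathcal S$, the minimizer of $\frac12(Q+Q')(\Delta)-W\bullet\Delta$ over $\mathcal S_0$ can be computed in $O(m^\omega\log^2\chi)$ operations.*

*Proof.* Scale so that $\beta=1$, and put $\ell:=\lceil\log_2\chi\rceil$. Let $\lambda_1,\dots,\lambda_R$ list the numbers $1,2,4,\dots,2^\ell$, each repeated $2\ell$ times. Define

$$r_l(a):=\prod_{k\le l}\frac{a-\lambda_k}{a+\lambda_k},\qquad f_l(a):=\frac{r_{l-1}(a)}{a+\lambda_l}.$$

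Every $a\in[1,\chi]$ is within a factor 2 of one of the listed numbers, so $0\le r_R(a)\le9^{-\ell}\le1/\chi$. Direct calculation gives

$$r_{l-1}(a)r_{l-1}(b)-r_l(a)r_l(b)=2\lambda_l(a+b)f_l(a)f_l(b).$$

Summing over $l$,

$$\sum_{l=1}^R4\lambda_lf_l(a)f_l(b)=\frac{2\,(1-r_R(a)r_R(b))}{a+b}. \tag{4}$$

Set $F_l:=f_l(H)$ and $\mathcal R(\Delta):=\sum_l4\lambda_lF_l\Delta F_l$. The matrices $F_l$ require $O(R)$ multiplications and inversions in total.

In an eigenbasis of $H$, the operator $\Delta\mapsto(H\Delta+\Delta H)/2$ multiplies each entry by $(a+b)/2$, where $a$ and $b$ are the corresponding eigenvalues. By (4), $\mathcal R^{-1}$ multiplies that entry by a number exceeding $(a+b)/2$ by between $0$ and $\chi\cdot\frac43\chi^{-2}\le1$. Hence

$$Q'(\Delta):=\Delta\bullet\mathcal R^{-1}(\Delta)-\operatorname{tr}(\Delta H\Delta)$$

has the stated bounds.

The minimizer is characterized by the existence of vectors $\xi,\zeta$ with

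$$\Delta=\mathcal R\big(W-\mathcal T^*\xi-\operatorname{Diag}(\zeta)\big),\qquad \xi=\Gamma\mathcal T\Delta,\qquad \operatorname{diag}(\Delta)=0.$$

Substituting the first equation into the other two gives a square system of order $3m+n+1$ in $(\xi,\zeta)$. It is nonsingular: when $W=0$, positive definiteness forces $\Delta=0$, and then $\xi=0$ and $\zeta=0$.

To form this system we need the numbers

$$u^T\mathcal R\big(\operatorname{sym}(u'v'^T)\big)v=\sum_{l=1}^R2\lambda_l\left[(u^TF_lu')(v^TF_lv')+(u^TF_lv')(v^TF_lu')\right],$$

where $(u,v)$ and $(u',v')$ range over the pairs $(u_k,v_k)$ and $(e_j,e_j)$. For each $l$, all the factors are entries of three matrix products of order $O(m)$. Applying $\mathcal T$, $\mathcal T^*$, or $\mathcal R$ also takes $O(R)$ such products. The total is $O(Rm^\omega)$. □

### 3.2 Regular multipliers

For a differentiable function $\phi$ on a Euclidean space, let

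$$D_\phi(u,v):=\phi(u)-\phi(v)-\nabla\phi(v)^T(u-v).$$

We call $\phi$ *$(\mu,\kappa)$-regular*, where $\mu>0$ and $\kappa\ge1$, if $\phi(0)=0$, $\nabla\phi(0)=0$, and

$$\frac\mu2\|u-v\|_2^2\le D_\phi(u,v)\le\frac{\kappa\mu}2\|u-v\|_2^2\qquad\forall\ u,v.$$

Such a function is nonnegative. Its gradient is Lipschitz and satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\|\nabla\phi(u)-\nabla\phi(v)\|_2^2\le2\kappa\mu\,D_\phi(u,v). \tag{5}$$

Define the convex cone $\mathcal K_\phi:=\{(t,tz):t\ge0,\ \phi(z)\le1\}$ and consider

$$\min\{C\bullet Y:\ Y\in I+\mathcal S_0,\quad\phi_0(Y-I)\le1,\quad Y\alpha_i\in\mathcal K_\phi\ \ \forall\ i\in[m]\}. \tag{6}$$

**Theorem 3.2.1.** *Let $\phi$ be $(\mu,\kappa)$-regular on $\mathbb R^n$, and let $\phi_0$ be $(\mu_0,\kappa)$-regular on $\mathcal S$. Assume that the constants are known, with $\mu\le2$ and $\mu_0\ge2m^{-3}$. Put $\Lambda:=\log(m\kappa/\varepsilon)$.*

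*There is an algorithm that either reports correctly that (6) is infeasible, or returns $Y\in I+\mathcal S_0$ such that $\phi_0(Y-I)\le1$, $Y\alpha_i+\varepsilon e_0\in\mathcal K_\phi$ for all $i$, and $C\bullet Y$ exceeds the optimal value by at most $\varepsilon$.*

*It takes $O(\sqrt{\kappa m}\,\Lambda)$ steps. Each step evaluates $\phi$ and its gradient at $m$ points, evaluates $\phi_0$ and its gradient once, and performs $O(m^\omega\Lambda^2)$ further operations.*

The next three subsections prove this theorem.

### 3.3 The barrier path

We add a scalar variable $\sigma$ to obtain an interior point. Write $w=(Y,\sigma)$, where $Y\in I+\mathcal S_0$. Through Section 3.5, let $(t_i,z_i):=Y\alpha_i+\sigma e_0$, and define

$$\hat z_i:=z_i/t_i,\qquad s_i:=t_i\big(1-\phi(\hat z_i)\big),\qquad s_0:=1-\phi_0(Y-I).$$

The $M:=2m+2$ functions $\sigma,t_1,\dots,t_m,s_0,\dots,s_m$ are the *slacks*. They are concave on the open convex set $\mathcal D$ where all are positive. On $\mathcal D$ we have $\|Y-I\|_F\le\varrho:=m^{3/2}$.

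With $\Theta:=(2\varrho+1)/\varepsilon$, set

$$c(w):=C\bullet(Y-I)+\Theta\sigma,\qquad G_\tau(w):=\tau c(w)-\sum_s\log s(w),$$

where the sum is over all slacks. We have $s_0\le1$, and every other slack is at most $\sigma+\varrho+1$. It follows that, for $\tau>0$, the sublevel sets of $G_\tau$ are compact subsets of $\mathcal D$. Let $w^*$ minimize $G_\tau$, and put

$$\operatorname{gap}_\tau(w):=G_\tau(w)-G_\tau(w^*),\qquad U_\tau:=\{w\in\mathcal D:\operatorname{gap}_\tau(w)\le1\}.$$

For $w\in\mathcal D$ and a slack $s$, define

$$\rho_s:=\frac{s(w)}{s(w^*)},\qquad b_s:=\frac{s(w^*)+s'(w^*)[w-w^*]-s(w)}{s(w^*)}\ge0.$$

Stationarity at $w^*$ gives the identities

$$\tau\big(c(w)-c(w^*)\big)=\sum_s(\rho_s-1+b_s),\qquad \operatorname{gap}_\tau(w)=\sum_s(\rho_s-1-\log\rho_s+b_s). \tag{7}$$

**Lemma 3.3.1.** *Let $w\in U_\tau$.*

*(a) Every slack has $1/7\le\rho_s\le4$ and $b_s\le1$.*

*(b) $c(w)\le\inf_{\mathcal D}c+5M/\tau$.*

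*(c) If $\tau^+=\tau\big(1+1/(320\sqrt M)\big)$, then $\operatorname{gap}_{\tau^+}(w)\le\operatorname{gap}_\tau(w)+1/40$.*

*Proof.* Both $\rho_s-1-\log\rho_s$ and $b_s$ are nonnegative, so each is at most 1 by (7). This gives (a).

For $0<\rho\le4$ we have $(\rho-1)^2\le8(\rho-1-\log\rho)$. By (7) and the Cauchy–Schwarz inequality,

$$\tau|c(w)-c(w^*)|\le\sqrt{8M}+1\le4\sqrt M.$$

The first identity in (7) also gives $\tau(\inf c-c(w^*))\ge-M$. Together these prove (b).

For (c), the last display shows that $G_{\tau^+}-G_{\tau^+}(w^*)$ differs from $\operatorname{gap}_\tau$ by at most $1/80$ on $U_\tau$. This convex function vanishes at $w^*$ and is positive on the boundary of $U_\tau$. Its minimum is therefore attained in $U_\tau$ and is at least $-1/80$. □

**Lemma 3.3.2.** *Put $\nu:=2m+1$, $\sigma_0:=40\nu(\varrho+6)+\kappa$, and $\tau_0:=\nu/(\Theta\sigma_0)$. At $w^0:=(I,\sigma_0)$ every slack is at least 1, and $\operatorname{gap}_{\tau_0}(w^0)\le1/40$.*

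*Proof.* At $w^0$ we have $s_0=1$, $t_i\ge\sigma_0-1$, and $\|z_i\|_2\le1$. Hence $s_i\ge t_i-\kappa/t_i\ge\sigma_0-2$, and

$$G_{\tau_0}(w^0)\le\nu-\nu\log(\sigma_0-2)\le\nu-\nu\log\sigma_0+4\nu/\sigma_0.$$

For any $w\in\mathcal D$, put $\bar\sigma:=\sigma+\varrho+1$. Since $c(w)\ge\Theta(\sigma-1)$,

$$G_{\tau_0}(w)\ge\frac{\nu\bar\sigma}{\sigma_0}-\nu\log\bar\sigma-\frac{\nu(\varrho+2)}{\sigma_0}\ge\nu-\nu\log\sigma_0-\frac{\nu(\varrho+2)}{\sigma_0}.$$

The two bounds differ by $\nu(\varrho+6)/\sigma_0\le1/40$. □

### 3.4 Curvature and recentering

For a direction $h=(\Delta,\dot\sigma)\in\mathcal S_0\times\mathbb R$, let $(\dot t_i,\dot z_i):=\Delta\alpha_i+\dot\sigma e_0$. At $w\in\mathcal D$, define

$$q_0:=\frac{\mu_0\|\Delta\|_F^2}{s_0},\qquad q_i:=\frac{\mu\|\dot z_i-\dot t_i\hat z_i\|_2^2}{t_is_i}\quad(i\in[m]),$$

$$Q_w(h):=\frac{\dot\sigma^2}{\sigma^2}+\sum_{i=1}^m\frac{\dot t_i^2}{t_i^2}+\sum_{i=0}^m\left(q_i+\frac{s_i'(w)[h]^2}{\kappa s_i^2}\right). \tag{8}$$

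The factor $1/\kappa$ in the last term is what keeps this form stable as $w$ moves.

**Lemma 3.4.1.** *There is an absolute constant $c_1\ge1$ such that, whenever $\bar w$, $w$, and $w+h$ lie in $U_\tau$,*

$$\frac{1}{2c_1}Q_{\bar w}(h)\le D_{G_\tau}(w+h,w)\le\frac{c_1\kappa}{2}Q_{\bar w}(h).$$

*Proof.* The perspective $\psi(t,z):=t\phi(z/t)$ satisfies

$$D_\psi\big((t,z),(t^*,z^*)\big)=t\,D_\phi(z/t,\,z^*/t^*). \tag{9}$$

Along any line, the derivative of $G_\tau$ is locally Lipschitz, so its second derivative exists almost everywhere. By (9) and regularity, $q_i\le-s_i''[h,h]/s_i\le\kappa q_i$ almost everywhere, for $0\le i\le m$. Since $(-\log s)''=(s'/s)^2-s''/s$, we obtain

$$Q_w(h)\le G_\tau''(w)[h,h]\le\kappa Q_w(h).$$

It remains to show that $Q_w$ and $Q_{w^*}$ agree within an absolute factor for every $w\in U_\tau$. Integration along the segment then gives the lemma.

By Lemma 3.3.1(a), all denominators in (8) agree within absolute factors. Fix $i\in[m]$, drop the index, and use a star for quantities at $w^*$. Put $D:=D_\phi(\hat z,\hat z^*)$. By (9), the bound $b_{s}\le1$ says that $D\le s^*/t=O(s/t)$. Therefore

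$$\frac{\mu\,\dot t^2\|\hat z-\hat z^*\|_2^2}{ts}\le\frac{2D\dot t^2}{ts}=O(\dot t^2/t^2).$$

Thus the forms $\dot t^2/t^2+q$ at the two points agree within an absolute factor.

Next, $s'(w)[h]=\dot t(1-\phi(\hat z))-\nabla\phi(\hat z)^T(\dot z-\dot t\hat z)$, and so

$$s'(w^*)[h]-s'(w)[h]=\dot tD+\big(\nabla\phi(\hat z)-\nabla\phi(\hat z^*)\big)^T(\dot z-\dot t\hat z).$$

By (5), the square of this difference, divided by $\kappa s^2$, is $O(\dot t^2/t^2+q)$. This compares the terms of (8) with index $i$ in both directions. The same argument with $t=1$ and $\dot t=0$ handles $i=0$. □

We recenter with the accelerated gradient method of Nesterov (2004). Our curvature bounds hold only on $U_\tau$, so we must check that the method evaluates gradients only there.

**Lemma 3.4.2.** *Let $\|\cdot\|$ be a Euclidean norm such that*

$$\tfrac12\|h\|^2\le D_{G_\tau}(w+h,w)\le\tfrac{\bar\kappa}2\|h\|^2\qquad\text{whenever }w,\,w+h\in U_\tau.$$

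*From a point with gap at most $1/20$, a point with gap at most $1/40$ can be found using $\lceil2\sqrt{\bar\kappa}\rceil$ gradients taken with respect to this norm.*

*Proof.* Translate so that $w^*=0$, and write $G$ for $\operatorname{gap}_\tau$. Let $\vartheta:=\bar\kappa^{-1/2}$. Starting with $v=w$ equal to the given point, repeat

$$u:=\frac{w+\vartheta v}{1+\vartheta},\qquad g:=\nabla G(u),\qquad w^+:=u-\vartheta^2g,\qquad v^+:=(1-\vartheta)v+\vartheta(u-g).$$

Let $\Phi:=G(w)+\frac12\|v\|^2$. Initially $\Phi\le2G(w)\le1/10$. We show that if $\Phi\le1/10$, then the step is defined and $\Phi^+\le(1-\vartheta)\Phi$. This suffices.

A segment that starts where $G<1$ can leave $U_\tau$ only through a point where $G=1$. The upper curvature bound therefore shows that a gradient step with step size $1/\bar\kappa$ from such a point remains in $U_\tau$ and decreases $G$ by at least $\|\nabla G\|^2/(2\bar\kappa)$. In particular, $\|\nabla G(w)\|^2\le2\bar\kappa G(w)$. Consequently,

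$$G(w+h)\le2G(w)+\bar\kappa\|h\|^2\qquad\text{whenever }w+h\in U_\tau.$$

Now $\bar\kappa\|u-w\|^2\le\|v-w\|^2\le4\Phi$. Hence $G\le6\Phi<1$ on the whole segment from $w$ to $u$, and the step is defined.

Add the following three inequalities:

$$
\begin{aligned}
G(w^+)&\le G(u)-\tfrac{\vartheta^2}2\|g\|^2,\\
G(u)&\le(1-\vartheta)\big[G(w)+\langle g,u-w\rangle\big]+\vartheta\big[\langle g,u\rangle-\tfrac12\|u\|^2\big],\\
\tfrac12\|v^+\|^2&\le\tfrac{1-\vartheta}2\|v\|^2+\tfrac\vartheta2\|u\|^2-\vartheta\langle g,(1-\vartheta)v+\vartheta u\rangle+\tfrac{\vartheta^2}2\|g\|^2.
\end{aligned}
$$

The terms linear in $g$ cancel because $u-w+\vartheta(u-v)=0$. What remains is $\Phi^+\le(1-\vartheta)\Phi$. □

### 3.5 The algorithm

*Proof of Theorem 3.2.1.* Start at $(w^0,\tau_0)$. At each stage, increase $\tau$ as in Lemma 3.3.1(c), and use Lemma 3.4.2 to restore the gap to at most $1/40$. Stop when $\tau\ge5M/\varepsilon$. There are $O(\sqrt m\,\Lambda)$ stages.

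*Correctness.* By Lemma 3.3.1(b), the final point has $c(w)\le\inf_{\mathcal D}c+\varepsilon$. If $Y^*$ is feasible for (6), then $(Y^*,0)$ lies in the closure of $\mathcal D$. Hence

$$C\bullet Y+\Theta\sigma\le C\bullet Y^*+\varepsilon.$$

This gives the objective bound and also $\Theta\sigma\le2\varrho+1$, that is, $\sigma\le\varepsilon$. We may therefore report infeasibility if $\sigma>\varepsilon$. Otherwise we return $Y$, which satisfies $Y\alpha_i+\varepsilon e_0\in\mathcal K_\phi$ because $e_0\in\mathcal K_\phi$.

*The norm.* Let $\bar w$ be the first point of a stage, and evaluate all coefficients there. Let $\hat Q$ be $Q_{\bar w}$ without its single term $s_0'[h]^2/(\kappa s_0^2)$. Since

$$\|\dot z_i\|_2^2=\|\Delta\alpha_i\|_2^2-(e_0^T\Delta\alpha_i)^2,$$

the form $\hat Q$ equals $\operatorname{tr}(\Delta H\Delta)$ plus a quadratic form in $(\mathcal T\Delta,\dot\sigma)$. Here

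$$H:=\beta I+\sum_{i=1}^m\frac{\mu}{t_is_i}\alpha_i\alpha_i^T,\qquad\beta:=\frac{\mu_0}{s_0},$$

and $\mathcal T\Delta$ lists the $3m$ numbers $u^T\Delta\alpha_i$ with $u\in\{e_0,\ (0,\hat z_i),\ (0,\nabla\phi(\hat z_i))\}$.

We have $\hat Q(h)\ge\beta\|\Delta\|_F^2+\dot\sigma^2/\sigma^2$. Apply Proposition 3.1.1 to $\hat Q(\cdot,0)$, with $\chi:=\operatorname{tr}(H)/\beta$, to obtain $Q'$. Then $Q_{\bar w}\le Q_{\bar w}+Q'\le2Q_{\bar w}$. By Lemma 3.4.1, the norm

$$\|h\|^2:=\frac{Q_{\bar w}(h)+Q'(\Delta)}{2c_1}$$

satisfies Lemma 3.4.2 with $\bar\kappa=2c_1^2\kappa$. Each stage thus has $O(\sqrt\kappa)$ steps.

*Cost of a step.* The ordinary gradient of $G_\tau$ requires the stated evaluations and a constant number of matrix products. Converting it to the new norm requires one linear system in $Q_{\bar w}+Q'$. Eliminate $\dot\sigma$, and restore the omitted rank-one term by the Sherman–Morrison formula. This reduces the system to a constant number of applications of Proposition 3.1.1.

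It remains to bound $\chi$. The first identity in (7), applied to $w^0$, gives

$$\frac1{s(w^*)}\le\frac{s(w^0)}{s(w^*)}\le M+\tau(\Theta\sigma_0+\varrho)=\exp(O(\Lambda))$$

for every slack. By Lemma 3.3.1(a), the same bound holds at $\bar w$. Since $\beta\ge2m^{-3}$, we have $\log\chi=O(\Lambda)$. A step therefore costs $O(m^\omega\Lambda^2)$. □

### 3.6 Choice of the multiplier

*Proof of Theorems 2.2.1 and 2.2.2.* Take $\phi_0(\Delta)=\|\Delta\|_F^2/m^3$, which excludes no feasible point by (3). In view of Theorem 3.2.1, it suffices to give a regular $\phi$, computable with its gradient in $O(n)$ operations, such that

$$B_p\subseteq\{\phi\le1\}\subseteq(1+\eta)B_p. \tag{10}$$

For $p=2$, take $\phi(z)=\|z\|_2^2/n$. Then $\kappa=1$ and (10) holds with $\eta=0$. This proves Theorem 2.2.1.

For $p=\infty$, take

$$\phi(z)=\frac{\|z\|_2^2}n+\frac1{\eta^2}\sum_j\max\{|z_j|-1,0\}^2.$$

Both inclusions are immediate, and $\kappa=1+n/\eta^2$.

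For $2<p<\infty$, let $\gamma(u)=|u|^p$ for $|u|^p\le2n$, continued by its tangent lines outside that interval. Take

$$\phi(z)=\frac1{(1+\eta)n}\sum_j\big(\gamma(z_j)+\eta z_j^2\big).$$

The first inclusion holds because $\|z\|_2^2\le n$ on $B_p$. If $\phi(z)\le1$, then each $\gamma(z_j)\le2n$, so $\gamma(z_j)=|z_j|^p$ and $\|z\|_p^p\le(1+\eta)n$. Here $\kappa=O(n^{1-2/p}/\eta)$.

For $1\le p<2$, put $\zeta:=\eta/2$ and $\gamma(u):=(u^2+\zeta^2)^{p/2}-\zeta^p$. Then $|u|^p-\zeta\le\gamma(u)\le|u|^p$ and $0\le\gamma''\le2/\zeta$. Take

$$\phi(z)=\frac1{(1+\zeta)n}\sum_j\big(\gamma(z_j)+\zeta n^{1-2/p}z_j^2\big).$$

The first inclusion holds because $\|z\|_2^2\le n^{2/p}$ on $B_p$. Also, $\phi(z)\le1$ implies $\|z\|_p^p\le(1+2\zeta)n$. Here $\kappa=O(n^{2/p-1}/\eta^2)$.

In every case $\mu\le2$ and $\sqrt\kappa=O(n^{|1/2-1/p|}/\eta)$. □

The function $\phi_0$ also lets us impose semidefiniteness approximately. For $p=\infty$, this approximates the semidefinite Lovász–Schrijver relaxation.

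**Corollary 3.6.1.** *Fix $p\in[1,\infty]$, let $\eta>0$, and add $Y\succeq0$ to (2). The resulting problem can be solved with tolerances $(\varepsilon,\eta)$, with the output required only to satisfy $Y\succeq-\eta I$. With $\Lambda=\log(m/(\varepsilon\eta))$, this takes $O(m^{\omega+1/2}n\eta^{-1}\Lambda^3)$ operations and $O(\sqrt m\,n\eta^{-1}\Lambda)$ symmetric eigendecompositions of order $n+1$.*

*Proof.* Keep $\phi$, and take

$$\phi_0(\Delta)=\frac{\|\Delta\|_F^2}{(n+1)^2}+\frac1{\eta^2}\min_{S\succeq0}\|I+\Delta-S\|_F^2.$$

This is regular with $\mu_0=2/(n+1)^2$ and $\kappa=1+(n+1)^2/\eta^2$. One eigendecomposition gives its value and gradient. A semidefinite $Y$ with unit diagonal has entries in $[-1,1]$, so $\phi_0(Y-I)\le1$. Conversely, $\phi_0(Y-I)\le1$ implies $Y\succeq-\eta I$. Apply Theorem 3.2.1 with the larger of the two values of $\kappa$. □

## 4 Hardness for Every $p\neq2$

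We prove Theorem 2.2.3 in three layers. The first simplifies the equations. The second stores their unknowns in a symmetric matrix of order about $\sqrt N$. The third uses the uneven curvature of the $p$-ball to enforce the equations.

### 4.1 Three-term systems

A *three-term system* consists of equations that each set the sum of three variables, possibly repeated, to zero, together with the condition $u_0=1$ on one distinguished variable.

**Lemma 4.1.1.** *A sparse system of size $(N,L)$ can be converted, in $NL^{O(1)}$ operations, into a three-term system with $K=O(NL)$ equations whose variables include $u$. If the sparse system is solvable, the new system has a solution with all values in $[-1,1]$. If all conditions of the new system hold to within $\delta$, then $\|Au-f\|_\infty\le2^{O(L)}\delta$.*

*Proof.* Introduce a variable $o$ with $o+o+o=0$. For each $u_a$, including $u_0$, introduce $u_{a,r}^\pm$ for $0\le r\le2L$, with $u_{a,0}^+:=u_a$. Impose

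$$u_{a,r}^++u_{a,r}^-+o=0,\qquad u_{a,r+1}^++u_{a,r+1}^++u_{a,r}^-=0.$$

These force $u_{a,r}^\pm=\pm2^{-r}u_a$. If they hold to within $\delta$, the error in this identity is $O(\delta)$, because each level halves the previous error.

By binary expansion, each row of $2^{-2L}(Au-fu_0)$ is a sum of variables $u_{a,r}^\pm$. There are at most $NL$ terms over all rows. For a row with terms $w_1,\dots,w_k$, put $S_0^+:=o$ and impose

$$S_{j-1}^++w_j+S_j^-=0,\qquad S_j^++S_j^-+o=0\quad(j\in[k]),\qquad S_k^++o+o=0.$$

When $\|u\|_\infty\le1$, every partial sum has absolute value at most $N2^L2^{-2L}\le1$. An approximate solution makes each scaled row $O(NL\delta)$ in absolute value. Multiplying by $2^{2L}$ and using $|u_0-1|\le\delta$ gives the claim. □

### 4.2 Masked systems

A *masked system of order $d$* consists of at most $3d$ pairs $(g_i,\Omega_i)$, where $g_i\in\{0,\pm1\}^d$ has at most three nonzero entries and $\Omega_i\subseteq[d]$. Its unknown is a symmetric matrix $V$ of order $d$, and its equations are

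$$(Vg_i)_j=0\qquad\forall\ i,\ \ \forall\ j\in\Omega_i. \tag{11}$$

Although there are only $O(d)$ vectors $g_i$, the masks $\Omega_i$ carry order $d^2$ bits of information.

We use the following theorem of Beneš (1964); see also Waksman (1968). Every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ permutations, each of which can change only one specified bit position. The factors can be found in $O(\ell2^\ell)$ steps.

**Lemma 4.2.1.** *A three-term system with $K\ge2$ equations can be converted, in $O(d^2)$ operations, into a masked system of order $d=O(\sqrt K\log K)$ with the following properties.*

*(a) A solution with values in $[-1,1]$ gives a solution $V$ of (11) with unit diagonal and entries in $[-1,1]$.*

*(b) Suppose that $V$ is symmetric, satisfies (11) to within $\delta\le1/2$, and has diagonal entries at least $1-\delta$. Then values satisfying the three-term system to within $O(\delta K\log K)$ can be read from $V$. If also $|V_{jk}|\le1+\delta$ for all $j,k$, these values are at most $1+4\delta$ in absolute value.*

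*Proof.* Let $s\ge4$ be the least power of 2 with $s^2\ge4K$. Divide each row of an $s\times s$ grid into runs of four cells. Assign each equation to its own run, and label the first three cells of the run with its variables.

Let $\pi$ permute cyclically the cells with the same label, and fix the unlabeled cells. An array $W$ assigns a consistent value to each variable exactly when $W=W\circ\pi$.

Apply the theorem of Beneš to the binary addresses of the cells. After inserting identity factors, we have $\pi=\pi_1\circ\dots\circ\pi_T$, where $T\ge4$ is even and $T=O(\log s)$. For odd $t$, the factor $\pi_t$ can change only one bit of the row index. For even $t$, it can change only one bit of the column index.

Index $V$ by pairs $(t,r)$, with $t$ taken modulo $T$ and $r\in[s]$. Thus $d=Ts$. Define arrays

$$W_t(r,c):=\begin{cases}V_{(t,r),(t+1,c)}&t\text{ even},\\ V_{(t+1,r),(t,c)}&t\text{ odd}.\end{cases}$$

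The arrays $W_0,\dots,W_{T-1}$ occupy distinct pairs of off-diagonal blocks, and $W_T=W_0$. We impose three kinds of equations.

First, require $W_t=W_{t-1}\circ\pi_t$ for $t\in[T]$. If $t$ is even and $\pi_t(r,c)=(r,c')$, this says that

$$(Vg)_{(t,r)}=0\qquad\text{for }g=e_{(t+1,c)}-e_{(t-1,c')}.$$

For each $c$ there are at most two possibilities for $c'$. So $2s$ vectors suffice, and their masks record which rows use them. If $t$ is odd and $\pi_t(r,c)=(r',c)$, symmetry of $V$ turns the requirement into

$$(Vg)_{(t,c)}=0\qquad\text{for }g=e_{(t+1,r)}-e_{(t-1,r')}.$$

Again $2s$ vectors suffice.

Second, require the three labeled entries of each run of $W_0$ to sum to zero. This uses the $s/4$ vectors $e_{(1,c)}+e_{(1,c+1)}+e_{(1,c+2)}$, where $c$ starts a run, with masks among the indices $(0,r)$.

Third, choose a cell $(r,c)$ labeled $u_0$, and put $j_*:=(0,r)$. Require $W_0(r,c)=V_{j_*j_*}$, using the vector $e_{(1,c)}-e_{j_*}$ and the mask $\{j_*\}$. In all there are at most $2sT+s/4+1\le3d$ pairs.

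For (a), fill $W_0$ with the solution and with zeros in unlabeled cells. Propagate it by $W_t=W_{t-1}\circ\pi_t$, which returns to $W_0$ at $t=T$. Put ones on the diagonal of $V$ and zeros in the unused positions.

For (b), the first kind of equation gives $|W_0-W_0\circ\pi|\le T\delta$ entrywise. Entries with the same label therefore differ by at most $3KT\delta$. Read one entry for each variable, using the chosen cell for $u_0$, and divide by $V_{j_*j_*}\ge1-\delta$. Both assertions follow. □

### 4.3 The $p$-cone relaxation

*Proof of Theorem 2.2.3.* Apply Lemmas 4.1.1 and 4.2.1. The resulting masked system has order $d=O(\sqrt{NL}\log(NL))$, and in particular $d\le2^{O(L)}$.

Choose $\delta=2^{-O(L)}$ so small that the two lemmas together give accuracy $2^{-L}$. For part (b) it then suffices to recover a matrix $V$ as in Lemma 4.2.1(b), including the entry bounds when $p\in\{1,\infty\}$. We will choose further parameters $\lambda$, $\xi$, $\theta$, $\varepsilon$ in that order. Each will be a sufficiently small power of 2 with exponent $-O(L)$.

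*Tests.* Put $n:=2d$. For $h,v\in\mathbb R^d$, define

$$\Psi(h,v):=2^{-1/p}\,\|(h+v,\ h-v)\|_p.$$

This is a norm, with $\Psi(h,0)=\|h\|_p$ and $\Psi(0,v)=\|v\|_p$. A *test* $(h,g,\beta)$ consists of the four linear inequalities

$$|q_+^Ty|\le d^{-1/p}\beta,\qquad|q_-^Ty|\le d^{-1/p}\beta,\qquad q_\pm:=\frac12\left(\frac h{1-\theta}\pm\frac g\theta,\ \ \frac h{1-\theta}\mp\frac g\theta\right).$$

Consider a lifted matrix with $y=0$ and

$$Z=\begin{pmatrix}(1-\theta)E+\theta V&(1-\theta)E-\theta V\\(1-\theta)E-\theta V&(1-\theta)E+\theta V\end{pmatrix}, \tag{12}$$

where $E$ and $V$ are symmetric. Then $Zq_\pm=(Eh\pm Vg,\ Eh\mp Vg)$. For such a matrix, the constraints of (2) that come from the test and from the diagonal are exactly

$$\Psi(Eh,Vg)\le\beta,\qquad(1-\theta)E_{jj}+\theta V_{jj}=1\quad(j\in[d]). \tag{13}$$

*The instance.* Take $C=0$. The inequalities are the bounds $-1\le y_j\le1$ and two groups of tests.

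The first group will force $E\approx I$. It consists of $(e_j,0,1)$ and $(0,e_j,d)$ for $j\in[d]$. When $p=\infty$, it also contains $(e,0,1)$ and $(e-2e_j,0,1)$ for $j\in[d]$.

The second group expresses (11) when $E=I$. Suppose first that $p\in\{1,\infty\}$. We have

$$\Psi(h,v)=\sum_j\max\{|h_j|,|v_j|\}\quad(p=1),\qquad\Psi(h,v)=\max_j\big(|h_j|+|v_j|\big)\quad(p=\infty).$$

Given $a\in[0,3]^d$, use the test $(a,g,\|a\|_1)$ if $p=1$, and $(3e-a,g,3)$ if $p=\infty$. With $E=I$, this test holds exactly when $|(Vg)_j|\le a_j$ for all $j$. If it holds to within $\xi$, so does each of these inequalities.

Include this test for each $g_i$, with $a_j=0$ on $\Omega_i$ and $a_j=3$ elsewhere. Include it also for each $g=e_k$, with $a=e$. Take $\xi\le\delta$.

Now suppose that $1<p<\infty$. For scalars $h,v$, let

$$\psi(h,v):=\tfrac12\big(|h+v|^p+|h-v|^p\big)-|h|^p\ge0.$$

Then $\Psi(h,v)^p=\|h\|_p^p+\sum_j\psi(h_j,v_j)$ for vectors. There is a constant $c_p\ge1$ such that

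$$\psi(0,v)=|v|^p,\qquad v^2/c_p\le\psi(1,v)\le c_pv^2\quad\text{for }|v|\le1/2.$$

Since $p\ne2$, these two orders of vanishing differ. Put $p_-:=\min\{p,2\}$ and $p_+:=\max\{p,2\}$. Let $h_i$ be the indicator vector of $\Omega_i$ if $p>2$, and of its complement if $p<2$. The order of vanishing is then $p_-$ on $\Omega_i$ and $p_+$ elsewhere. Include the tests

$$(h_i,\ \lambda g_i,\ \beta_i),\qquad\beta_i^p:=\|h_i\|_p^p+c_pd(3\lambda)^{p_+},$$

where $3\lambda(d+1)\le1/2$. Take $\xi\le\min\{\delta,\lambda^{p_+}\}$.

With $E=I$, these tests are satisfied by any solution of (11) with entries in $[-1,1]$. Conversely, suppose that they hold to within $\xi$ and that $|V_{jk}|\le d+1$. Since $(\beta_i+\xi)^p-\beta_i^p=O(d\xi)$, every $j\in\Omega_i$ satisfies $|\lambda(Vg_i)_j|^{p_-}=O(d\lambda^{p_+})$. Equivalently,

$$|(Vg_i)_j|^{p_-}=O\big(d\lambda^{|p-2|}\big).$$

Choose $\lambda$ so that this implies $|(Vg_i)_j|\le\delta$.

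In either case there are $O(d)$ tests, so $m=O(n)$. Round each right-hand side $d^{-1/p}\beta$ upward, by at most $\theta^2/(2d)$, to a rational with $O(L)$ bits. Divide all inequalities by a common power of two $\Xi=O(d/\theta)$ so that $\|\alpha_i\|_2\le1$. Take $\varepsilon\le\theta^2/(2d\Xi)$. The construction requires $NL^{O(1)}$ operations.

*Proof of (a).* Take $V$ from Lemma 4.2.1(a), and put $E=I$ and $y=0$. All tests and the diagonal conditions hold. The entries of (12) lie in $[-1,1]$, so the constraints that come from the bounds hold as well.

*Proof of (b).* The list of inequalities is invariant under $y\mapsto-y$ and under exchanging the two halves of $y$. Both maps preserve the $p$-norm. The $(\varepsilon,0)$-feasible matrices therefore form a convex set invariant under the corresponding group of four congruences.

Average the given matrix over this group. The result has $y=0$ and the form (12), which determines $E$ and $V$. The equations in (13) hold exactly, and every test holds to within $\theta^2$.

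The test $(0,e_j,d)$ gives $|V_{kj}|\le d+1$, and the test $(e_j,0,1)$ gives $E_{jj}\le1+\theta^2$. The diagonal equation then yields

$$E_{jj}\ge1-2\theta d,\qquad V_{jj}\ge1-\theta.$$

We next bound the off-diagonal entries of $E$. For finite $p$ and $k\ne j$,

$$|E_{kj}|^p\le(1+\theta^2)^p-(1-2\theta d)^p=O(\theta d).$$

For $p=\infty$, put $S:=\sum_{k\ne j}E_{jk}$ and $\zeta:=3\theta d$. Coordinate $j$ of the tests with $h=e$ and $h=e-2e_j$ gives $|S|\le\zeta$. For $k\ne j$, coordinate $j$ of the test with $h=e-2e_k$ gives $S-2E_{jk}\le\zeta$, so $E_{jk}\ge-\zeta$. Since these entries sum to $S$, each has absolute value at most $d\zeta$.

Every test has $\|h\|_\infty\le3$. Replacing $E$ with $I$ therefore changes $\Psi(Eh,Vg)$ by at most $3d^2\max_{j,k}|E_{jk}-I_{jk}|$. Choose $\theta\le\xi$ so small that this amount plus $\theta^2$ is at most $\xi$. The estimates above allow $\theta=2^{-O(L)}$.

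All tests of the second group now hold with $E=I$ to within $\xi$. As shown in the construction, $V$ satisfies (11) to within $\delta$, and $|V_{jk}|\le1+\delta$ when $p\in\{1,\infty\}$. Finally, $V_{jj}\ge1-\delta$. Lemmas 4.2.1 and 4.1.1 give the required $u$. □

## 5 Conclusions

The advantage of the Euclidean ball in lift-and-project lies mainly in the cost of an iteration. The Newton systems have order $n^2$ unknowns, yet matrices of order $O(m)$ suffice to solve them. For any other $p$, the curvature of the ball can distinguish one coordinate from another. Together with symmetry, this is enough to encode an arbitrary sparse linear system. When $m=O(n)$, the value $p=2$ is thus the only one with a high-accuracy algorithm of exponent below 4, unless sparse linear systems admit a subquadratic algorithm.

The results have several limits. We count exact arithmetic operations and have not analyzed numerical stability or run experiments. The bound of Theorem 2.2.1 is below $n^{2\omega}$ only for $m$ up to about $n^{1.65}$. The hardness proof uses symmetry of $Y$, so it does not apply to the relaxation of Balas et al. (1993).

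Semidefiniteness is imposed only approximately in Corollary 3.6.1. It remains open whether the $p=2$ relaxation with the exact constraint $Y\succeq0$ can be solved within the bound of Theorem 2.2.1.
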